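# On the Optimality of an Asynchronous Conjugate Gradient Method for Solving Consistent Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous linear solvers never wait, but they typically converge like relaxation methods. Conjugate gradient methods are much faster, but they synchronize at every step. We show that a master–worker method can have both advantages. A sketch-and-project step, however stale, identifies a hyperplane that contains every solution, and our master projects onto these hyperplanes. It uses no stepsize, momentum or delay bound.

Our main result concerns equations that are partitioned among the workers. The method is then minimax optimal on *every* schedule of arrivals: its worst-case error for smallest eigenvalue $\mu$ is at most that of any randomized method for smallest eigenvalue $\mu/5$, even one that knows the schedule in advance. For ill-conditioned systems the optimal running time is $\Theta(h_{\rm rms}\,\mu^{-1/2}\log(1/\epsilon))$, where $h_{\rm rms}$ is the root mean square of the workers' job times. Methods with a barrier pay the largest job time instead. When $\tau$ workers draw sketches from a common distribution, the method halves the error every $O(\sqrt{\nu/\mu}+\tau\sqrt\kappa)$ updates, even with unbounded delays. Here $\sqrt{\nu/\mu}$ is the complexity of sequential accelerated sketch-and-project and $\kappa$ is the condition number. Both terms are necessary.

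## 1 Introduction

Large linear systems are solved on many processors at once, and the processors seldom run at the same speed. A synchronous solver moves at the pace of the slowest one. Asynchronous solvers, which go back to Chazan and Miranker [1], avoid this by letting each processor work from an outdated iterate. The price has been a restricted choice of algorithm, because the recurrences of conjugate gradients break down when their inputs are out of date.

Sahu, Dutta, Tiwari and Richtárik [2] asked how asynchronous and synchronous methods compare on a general consistent system. Their master combines its iterate with a delayed SGD step using a fixed damping factor. In some regimes their bounds improve on the synchronous ones by a constant factor. We study the question behind theirs: what is the best that any method can do with a given pattern of delays, and which method does it?

**Stochastic optimization.** The two standard forms of a distributed stochastic problem with $\tau$ workers are

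$$\min_x\ \mathbb E_{\mathbf S\sim\mathcal D}[f_{\mathbf S}(x)]\qquad\text{and}\qquad \min_x\ \frac1\tau\sum_{i=1}^\tau f_i(x),\quad f_i=\mathbb E_{\mathbf S\sim\mathcal D_i}[f_{\mathbf S}].$$

In the first, the data are *shared*: every job draws a fresh $\mathbf S\sim\mathcal D$ and evaluates $f_{\mathbf S}$. This is the setting analyzed in [2]. In the second, the data are *partitioned*: every job of worker $i$ evaluates its own function $f_i$. We treat both.

### 1.1 Stochastic reformulation of a linear system

Let $\mathbf Ax=b$ be consistent, with $x\in\mathbb R^n$, and let $\mathbf B$ be positive definite. Following Richtárik and Takáč [3], put

$$f_{\mathbf S}(x)=\tfrac12\|\mathbf Ax-b\|_{\mathbf H}^2,\qquad \mathbf H=\mathbf S(\mathbf S^\top\mathbf A\mathbf B^{-1}\mathbf A^\top\mathbf S)^\dagger\mathbf S^\top .$$

A unit gradient step on $f_{\mathbf S}$ in the $\mathbf B$-inner product projects onto the solutions of $\mathbf S^\top\mathbf Ax=\mathbf S^\top b$. Random sketches give randomized Kaczmarz and Gauss–Seidel. One fixed sketch per worker gives the local solves of block Cimmino, block Jacobi and additive Schwarz.

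### 1.2 Contribution

We keep the architecture of [2] and replace the master's convex combination by a projection. We call the result the asynchronous conjugate gradient method (ACG).

- **Optimality on every schedule (Theorem 3).** For partitioned data, no method has a smaller worst-case error than ACG, up to a factor 5 in the smallest eigenvalue. This holds for every order of arrivals and every horizon. The proof turns a run of ACG into a system that is equally hard for all methods.
- **The value of asynchrony (Theorems 1(a) and 4(a)).** For partitioned data, the optimal time is governed by the root mean square of the job times. Removing the barrier gains a factor of order $h_{\max}/h_{\rm rms}$, which can be as large as $\sqrt\tau$.
- **The conjugate gradient rate (Theorem 1(b)).** If workers also receive the running mean of the iterates, the error halves every $\lceil8\delta\sqrt\kappa\rceil$ updates under any delays bounded by $\delta$. No sparsity or diagonal dominance is needed.
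- **The optimal rate for shared data (Theorems 2 and 4(b)).** ACG has linear speedup over *accelerated* sketch-and-project until it reaches the limit of $\sqrt\kappa$ rounds.

### 1.3 Centralized algorithms—Related work

Rates for asynchronous randomized relaxation are given in [4, 5], and delay-independent rates for partitioned data in [6]. These rates are not accelerated. Momentum has been analyzed under restrictions that tie its parameters to the delays or to the matrix [7, 8]. Anderson acceleration has been observed to fail for asynchronous Jacobi [9].

Another approach emulates a synchronous method by collecting batches and discarding late results [10, 11]; see also [12]. For shared data, combining it with [13] gives $O(1/\mu+\tau\sqrt\kappa)$ updates per halving. Combining it with [14] gives $O(m+\sqrt{m/\mu}+\tau\sqrt\kappa)$ for $m$ equally likely sketches. Both need the spectral constants. Theorem 2(b) does not, and it is at least as strong as both because $\nu\le\min\{m,1/\mu\}$. For partitioned data, the method of [11] waits for every worker in each iteration. Zhang and Jaillet [15] obtain sublinear rates that depend on averages of update periods fixed in advance.

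Several of our ingredients are known.

- Minimizing the error over a Krylov space is Craig's method [16]. Keeping one direction per subproblem is the idea of multipreconditioned CG [17], and sequential Kaczmarz versions appear in [18, 19].
- Asynchronous projective splitting [20] uses the fact that stale cuts remain valid.
- Deriving acceleration from orthogonality to a sum of past gradients is due to Nemirovski [21]; see also [22]. Querying at running means is standard in accelerated methods [13, 23].
- Our lower bounds use chains split into odd and even parts [24], hidden by random rotations [25].

The optimality of Krylov methods on one processor is classical [26]. To our knowledge, Theorem 3 is its first asynchronous counterpart.

**Notation.** We write $\|v\|_{\mathbf M}^2=v^\top\mathbf Mv$, and $C$ denotes an absolute constant. Appendix B lists the main symbols.

**Organization.** Section 2 collects facts about the reformulation. Section 3 states the algorithm, and Section 4 analyzes it. All proofs are in Appendix A.

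| Method | Data | Time to halve the error | Reference |
|---|---|---|---|
| Parallel basic method | shared | $\frac1{\tau\mu}+\kappa$ | [3] |
| Asynchronous SGD | shared | $\frac1\mu$ | [2] |
| ACG | shared | $\frac1c\sqrt{(1+\frac\nu\tau)(\frac1{\tau\mu}+\kappa)}$ | Theorem 2(a) |
| ACG with means | shared | $\frac1c\big(\frac1\tau\sqrt{\nu/\mu}+\sqrt\kappa\big)$ | Theorem 2(b) |
| Lower bound, $c=1$ | shared | $\frac1\tau\sqrt{\nu/\mu}+\sqrt\kappa$ | Theorem 4(b) |
| ACG | partitioned | $h_{\rm rms}/\sqrt\mu$ | Theorem 1(a) |
| ACG with means | partitioned | $\min\{h_{\rm rms}/\sqrt\mu,\ \sqrt\kappa\}$ | Theorem 1 |
| Lower bound | partitioned | $h_{\rm rms}/\sqrt\mu$ | Theorem 4(a) |
| Lower bound with a barrier | partitioned | $1/\sqrt\mu$ | Theorem 4(a) |

*Table 1: Complexities up to absolute constants. The slowest worker needs one unit of time per job, and the master receives $c\tau$ results per unit.*

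## 2 Stochastic reformulation of a linear system: Basic facts

The change of variables $x\mapsto\mathbf B^{1/2}x$ lets us assume $\mathbf B=\mathbf I$. Let $x_\star$ be the solution nearest to the starting point $x_0$, so that $x_0-x_\star\in{\rm Im}(\mathbf A^\top)$. The matrix $\mathbf Z=\mathbf A^\top\mathbf H\mathbf A$ is an orthogonal projection onto a subspace of ${\rm Im}(\mathbf A^\top)$, and $f_{\mathbf S}(x)=\frac12\|x-x_\star\|_{\mathbf Z}^2$ [3]. Hence every $\varphi\in\{f_{\mathbf S},f_i\}$ satisfies

$$\langle\nabla\varphi(x),x_\star\rangle=\langle\nabla\varphi(x),x\rangle-2\varphi(x).\tag{1}$$

A worker can compute the right-hand side. For $\varphi=f_{\mathbf S}$ we have $2\varphi(x)=\|\nabla\varphi(x)\|^2$, so the SGD step used in [2] already determines it.

For partitioned data, put $\mathbf W_i=\mathbb E_{\mathcal D_i}[\mathbf Z]$, so that $0\preceq\mathbf W_i\preceq\mathbf I$. For a probability vector $w$, let $\mu(w)$ and $L(w)$ be the smallest and largest eigenvalues of $\sum_iw_i\mathbf W_i$ on ${\rm Im}(\mathbf A^\top)$, and let $\kappa(w)=L(w)/\mu(w)$. For shared data, define $\mu,L,\kappa$ in the same way from $\mathbf W=\mathbb E_{\mathcal D}[\mathbf Z]$. In [2], $\mu$ and $L$ are called $\lambda_{\min}^+$ and $\lambda_{\max}$.

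**Assumption 1 (Exactness [3]).** For shared data, $\mu>0$. For partitioned data, $\mu(w)>0$ for some $w$.

For shared data, let $\nu$ be the least number with $\mathbb E[\mathbf Z\mathbf W^\dagger\mathbf Z]\preceq\nu\mathbf W$. Accelerated sketch-and-project, tuned with $\mu$ and $\nu$, has complexity $O(\sqrt{\nu/\mu})$ [27, 28]. Since $\mathbf Z/L\preceq\mathbf Z\mathbf W^\dagger\mathbf Z\preceq\mathbf Z/\mu$,

$$1/L\le\nu\le1/\mu.\tag{2}$$

If every nonzero $\mathbf Z$ has probability at least $p$, then $\mathbf W\succeq p\mathbf Z$. This gives $\mathbf Z\mathbf W^\dagger\mathbf Z\preceq\mathbf Z/p$, and so $\nu\le1/p$.

### 2.1 Parallel method

The synchronous method of [3] averages $\tau$ independent steps taken from a common point. With the best stepsize, its complexity in rounds is

$$\chi_s=\frac{1/\tau+(1-1/\tau)L}{\mu}=\Theta\Big(\frac1{\tau\mu}+\kappa\Big).$$

## 3 Asynchronous conjugate gradient method

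Let $x_t$ be the master's iterate after $t$ arrivals, and let $e_t=x_t-x_\star$. In the basic method, the worker that arrives is simply sent $x_t$.

Two of our results also use means of iterates. For a *period* $\ell\in\{1,2,4,\dots,\infty\}$, let $\bar x_t^{\,\ell}$ be the mean of the $x_u$ with $\ell\lfloor t/\ell\rfloor\le u\le t$. Thus $\bar x_t^{\,1}=x_t$, and $\bar x_t^{\,\infty}$ is the mean of all iterates so far.

> **Algorithm 1 (ACG).** Choose a set of periods $\mathcal P$ containing 1, and send $x_0$ to all workers.
>
> **Worker $i$.** Take $\varphi=f_i$ for partitioned data, or $\varphi=f_{\mathbf S}$ with a fresh sketch for shared data. For each point $x$ received, return $g=\nabla\varphi(x)$ and $\beta=\langle g,x\rangle-2\varphi(x)$.
>
> **Master, at arrival $t$.** Start from $x=x_{t-1}$. For each returned pair $(g,\beta)$:
> 1. Subtract $\sum_j\langle g,g_j\rangle(g_j,\beta_j)$ from the pair, where the sum is over the stored pairs.
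> 2. If $g\ne0$, divide the pair by $\|g\|$, store it, and set $x\leftarrow x-(\langle g,x\rangle-\beta)g$.
>
> Set $x_t=x$, and send the points $\bar x_t^{\,\ell}$, $\ell\in\mathcal P$, to the worker that has just returned.

With $\mathcal P=\{1\}$, a job carries one point. With all periods it carries $O(\log t)$ distinct points, and all the upper bounds below hold at once. Neither choice requires information about the system or the delays. With one worker, partitioned data and $\mathcal P=\{1\}$, ACG is Craig's method.

## 4 Convergence analysis: Optimality and comparison with synchronous methods

The *schedule* is the sequence of workers in order of arrival. We say that the delays are at most $\delta$ if a job issued with $x_s$ always returns by arrival $s+\delta$. As in [2], we count only the workers' time and assume exact arithmetic.

### 4.1 Key results used for convergence

Let $V_t$ be the span of the gradients received in the first $t$ arrivals.

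**Lemma 1.** The error $e_t$ lies in ${\rm Im}(\mathbf A^\top)$ and is the orthogonal projection of $e_0$ onto $V_t^\perp$. Consequently:

1. $\|e_s-e_t\|^2=\|e_s\|^2-\|e_t\|^2$ for $s\le t$;
2. $\|\sum_{s\le t}\alpha_se_s\|\ge|\sum_{s\le t}\alpha_s|\,\|e_t\|$ for all real $\alpha_s$;
3. for any $N$, the vectors $d_t=e_{t-1}-e_t$ $(1\le t\le N)$ and $d_{N+1}=e_N$ are pairwise orthogonal.

The upper and lower bounds are governed by the same two quantities.

**Definition 1.** Consider finitely many ordered *positions* $j$ with masses $m_j\ge0$. Let them be divided into consecutive, possibly empty, *cells* $C_1,\dots,C_R$ of total masses $M_1,\dots,M_R$. For numbers $\phi_j$ and $\psi_k$, put

$$I=\sum_{k=1}^R\sum_{j\in C_k}m_j(\phi_j-\psi_k)^2,\qquad J=\sum_{k=1}^R\min\{M_{k-1},M_k\}(\psi_k-\psi_{k-1})^2,$$

where $\psi_0=0$ and $M_0=\infty$.

A run with $N$ arrivals defines positions $1,\dots,N+1$ with masses $m_t=\|d_t\|^2$. If worker $i$ returns at arrivals $t_1<\dots<t_{R-1}$, its cells are $C_k=(t_{k-1},t_k]$, where $t_0=0$ and $t_R=N+1$. So each job corresponds to one cell.

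**Lemma 2.** For partitioned data, the cells of worker $i$ and all $\phi,\psi$,

$$\Big\|\sum_{t=1}^{N+1}\phi_td_t\Big\|_{\mathbf W_i}\le\sqrt I+\sqrt J .$$

### 4.2 Strong convergence

**Theorem 1 (Partitioned data).** Let $w$ be any probability vector with $\mu(w)>0$.

(a) Suppose every job of worker $i$ lasts at most $h_i$, and put $h_w=(\sum_iw_ih_i^2)^{1/2}$. Then the norm of the error at least halves during every time interval of length $4h_w/\sqrt{\mu(w)}$.

(b) Suppose $\infty\in\mathcal P$ and the delays are at most $\delta$. Then the norm of the error at least halves during every $\lceil8\delta\sqrt{\kappa(w)}\rceil$ consecutive updates.

These bounds hold for each run, so the schedule may be adversarial and may depend on the iterates. The algorithm does not know $w$, so the best weights apply.

**Remark 1.** Part (a) holds for any nondecreasing clock. Let an *epoch* end as soon as every worker has returned during it. If the epoch number is used as the clock, then $h_i=1$. Thus the error halves every $\lceil4/\sqrt{\mu(w)}\rceil$ epochs, even when the delays are unbounded.

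**Theorem 2 (Shared data).** Suppose that one of the following holds.

(i) The schedule is independent of the sketches, and $q$ is the smallest power of two with $q\ge\tau$.

(ii) The delays are at most $\delta$ and may depend on the sketches drawn so far, and $q$ is the smallest power of two with $q\ge\delta$.

Then $\mathbb E\|e_t\|^2\le2^{-\lfloor t/T\rfloor}\|e_0\|^2$ for all $t$, with the following values of $T$.

(a) For every $\mathcal P$, $\;T=C\sqrt{(q+\nu)(1+qL)/\mu}$.

(b) If $\mathcal P$ contains the smallest power of two $\ell\ge\max\{2q,\nu\}$, then $\;T=C\big(\sqrt{\nu/\mu}+q\sqrt\kappa\big)$.

**Remark 2 (Memory).** Algorithm 1 stores every direction, as GMRES does. For shared data this can be avoided. A master that knows $q$, $\ell$ and $T$ attains Theorem 2 with $O(1)$ stored vectors and $O(1)$ vector operations per arrival; see the end of its proof. We do not have such a short recurrence for Theorems 1 and 3.

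### 4.3 Optimality

By a *method* we mean any randomized rule that chooses the points of each job from the answers received before the job starts. The answer consists of the function values and gradients at those points. A method may know the schedule and the spectral constants, may leave the span of the gradients, and may put many points in one job. We only require that the total number of its points and outputs be bounded independently of the dimension.

The hard systems are built from cells. Take positive masses and put $z_\star=(\sqrt{m_j})_j$. Given the cells of worker $i$, define *groups*

$$G_k=C_{k-1}\cup C_k\quad(1\le k\le R+1),\qquad C_0=C_{R+1}=\emptyset .$$

Let $\mathbf\Pi_1$ be the orthogonal projection onto the vectors supported on $G_1$. For $k\ge2$, let $\mathbf\Pi_k$ project onto the vectors that are supported on $G_k$ and orthogonal to $z_\star$. Groups of equal parity are disjoint. Therefore

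$$\mathbf W_i'=\frac12\sum_{k\ \rm odd}\mathbf\Pi_k+\frac12\sum_{k\ \rm even}\mathbf\Pi_k$$

is the average of two orthogonal projections. This is a partitioned system in the sense of Section 2: stack the $2\tau$ projections to form $\mathbf A$, and let $\mathcal D_i$ select one of the two blocks of worker $i$ uniformly.

**Lemma 3.** Let $z_j=\sqrt{m_j}\,\phi_j$, and let $\psi_k$ be the mass-weighted mean of $\phi$ on $C_k$ (zero if $C_k$ is empty). Then

$$\|z\|_{\mathbf W_i'}^2\ge I+J/4 .$$

If $M_{k+1}\le\rho M_k$ for all $k\ge1$ and some $\rho<1$, then $\mathbf W_i'\succeq\frac14(1-\sqrt\rho)^2\,\mathbf I$.

**Lemma 4.** Give each position a release time, possibly infinite. Suppose that for every job, the groups of its worker satisfy the following.

- All of $G_1$ is released when the job returns.
- Every other group is either entirely released when the job returns, or has no position released when the job starts.

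Fix $\eta>0$ and a bound on the number of points and outputs. Then there is a random system with $x_0=0$ and $\|x_\star\|^2=\sum_jm_j$, whose matrices are a common rotation of the $\mathbf W_i'\otimes\mathbf I$, such that every output $\hat x$ produced by any method by time $t$ satisfies

$$\mathbb E\|\hat x-x_\star\|^2\ge(1-\eta)\sum_{j\text{ not released by }t}m_j .$$

This remains true if each worker reports its two projections separately.

Lemmas 2 and 3 bound the same quantities from opposite sides. Together with Lemma 4, they give our main result.

**Theorem 3 (Optimality on every schedule).** Fix a schedule of $N$ arrivals. Run ACG on any partitioned system, with errors $e_0,\dots,e_N$ and eigenvalues $\mu(w)$. Fix $\eta>0$ and a bound on the number of points and outputs. Then there is a random partitioned system with solution $x_\star'$ and initial distance $\|e_0\|$ such that:

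1. its smallest eigenvalues satisfy $\mu'(w)\ge\mu(w)/5$ for all $w$;
2. for every method that follows the schedule and every $t\le N$, the output after $t$ arrivals satisfies $\mathbb E\|\hat x_t-x_\star'\|^2\ge(1-\eta)\|e_t\|^2$.

In particular, fix $w$ and consider the systems with $\mu(w)\ge\mu$ and $\|e_0\|\le1$. Let $\mathcal E_{\rm ACG}(\mu)$ be the worst squared error of ACG on this class after $N$ arrivals. Let $\mathcal E_\star(\mu)$ be the infimum of the worst expected squared error over all methods. Then

$$\boxed{\ \mathcal E_\star(\mu)\le\mathcal E_{\rm ACG}(\mu)\le\mathcal E_\star(\mu/5).\ }$$

The class in Theorem 3 places no extra constraint on the largest eigenvalue. The next theorem gives explicit lower bounds. It also allows a method to leave workers idle and to abandon jobs.

**Theorem 4.** Fix a method and a time $T$, and let $\hat x$ be its output at time $T$.

(a) Suppose every job of worker $i$ lasts at least $h_i$, and let $\mu\le h_w^2/(16h_{\max}^2)$. Then some partitioned system with $\mu(w)\ge\mu$ has

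$$\mathbb E\|\hat x-x_\star\|^2\ge\tfrac12\exp\big(-16T\sqrt\mu/h_w\big)\|e_0\|^2 .$$

(b) Suppose every job lasts one unit, and let $L\le1$ and $2/L\le\nu\le1/(8\mu)$. Then some shared-data system with $\lambda_{\min}^+\ge\mu$, $\lambda_{\max}\le L$ and $\mathbb E[\mathbf Z\mathbf W^\dagger\mathbf Z]\preceq\nu\mathbf W$ has

$$\mathbb E\|\hat x-x_\star\|^2\ge\tfrac12\exp\Big(-\frac{12\,T}{\max\{\tau^{-1}\sqrt{\nu/\mu},\ \sqrt{L/\mu}\}}\Big)\|e_0\|^2 .$$

### 4.4 Comparing the iteration complexity with synchronous methods

We use the units of [2]. The slowest worker needs one unit of time per job, and one synchronous round takes one unit. In each unit the asynchronous master receives $c\tau$ results, where $c\ge1$, and the delays are at most $c\tau$.

#### 4.4.1 Shared data

Under condition (i), dividing Theorem 2(b) by $c\tau$ gives the complexity

$$O\Big(\frac1{c\tau}\sqrt{\frac\nu\mu}+\frac{\sqrt\kappa}{c}\Big).$$

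By (2), this is $O(\chi_s/c)$ for every system and every $\tau$. It is $O(\sqrt\kappa/c)$ once $\tau\ge\sqrt{\nu/L}$. In contrast, $\chi_s$ never falls below $\kappa$, and the asynchronous bounds of [2] remain of order $1/\mu$. For equal speeds, Theorem 4(b) shows that neither term can be improved.

#### 4.4.2 Partitioned data

Take uniform weights, so that $h_w=h_{\rm rms}$, and let $\mu\le1/(16\tau)$. By Theorems 1(a) and 4(a), the optimal time to reach a relative squared error $\epsilon\le1/4$ is

$$\Theta\big(h_{\rm rms}\,\mu^{-1/2}\log(1/\epsilon)\big).$$

A method that waits for all workers in each round behaves as if every job lasted $h_{\max}$. Its optimal time is therefore the same expression with $h_{\max}$ in place of $h_{\rm rms}$. If worker $i$ completes $S_i$ jobs per unit, the gain from removing the barrier is of order

$$\Big(\frac1\tau\sum_iS_i^{-2}\Big)^{-1/2}\le\min\{c,\sqrt\tau\}.$$

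With equal speeds, asynchrony gains at most a constant. With one straggler that is $\sqrt\tau$ times slower than the others, it gains a factor of order $\sqrt\tau$. Finally, Theorem 1(b) gives a halving time of $O(\sqrt\kappa)$ units, which is the usual bound for synchronous conjugate gradients.

## Appendix A: Proofs of the Theorems and Lemmas

**Proof of Lemma 1.** By (1), every returned pair satisfies $\beta=\langle g,x_\star\rangle$, and linear combinations preserve this relation. So each step of the master removes the component of the error along a new unit vector that is orthogonal to the earlier ones. Hence $e_t$ is the projection of $e_0$ onto $V_t^\perp$. Both $e_0$ and $V_t$ lie in ${\rm Im}(\mathbf A^\top)$, and therefore so does $e_t$.

Claims 1 and 2 follow because $e_s-e_t\in V_t$ for $s\le t$. Claim 3 follows because $d_t\in V_t\cap V_{t-1}^\perp$ for $t\le N$, and $d_{N+1}\in V_N^\perp$. ∎

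**Proof of Lemma 2.** Put $u_k=e_{t_{k-1}}$ for $1\le k\le R$, and $u_{R+1}=0$. For $k<R$, worker $i$ delivers $\mathbf W_iu_k$ at arrival $t_k$, and every error from then on is orthogonal to it. So the $u_k$ are pairwise orthogonal with respect to $\mathbf W_i$.

Since $u_k-u_{k+1}=\sum_{t\in C_k}d_t$ and $\mathbf W_i\preceq\mathbf I$,

$$\|u_k\|_{\mathbf W_i}^2+\|u_{k+1}\|_{\mathbf W_i}^2=\|u_k-u_{k+1}\|_{\mathbf W_i}^2\le M_k .$$

Thus $\|u_k\|_{\mathbf W_i}^2\le\min\{M_{k-1},M_k\}$. Summation by parts gives

$$\sum_t\phi_td_t=\sum_k\sum_{t\in C_k}(\phi_t-\psi_k)d_t+\sum_k(\psi_k-\psi_{k-1})u_k .$$

The first term has Euclidean norm $\sqrt I$, which bounds its $\mathbf W_i$-seminorm. The second has $\mathbf W_i$-seminorm at most $\sqrt J$. ∎

**Proof of Theorem 1.** Write $\mathbf W=\sum_iw_i\mathbf W_i$, $\mu=\mu(w)$ and $L=L(w)$.

(a) Let $e(a)$ be the error after all arrivals up to time $a$. Consider the interval $[a,a+T]$, and let $N$ be the number of arrivals up to its end. Let $T_t$ be the time of arrival $t$, with $T_0=0$ and $T_{N+1}=a+T$. Put

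$$\phi_t=\max\{T_t-a,0\},\qquad v=\sum_{t=1}^{N+1}\phi_td_t .$$

For worker $i$, take $\psi_k=\phi_{t_{k-1}}$.

For $t\in C_k$ we have $0\le\phi_t-\psi_k\le h_i$, and this difference vanishes unless $T_t>a$. Likewise $0\le\psi_k-\psi_{k-1}\le h_i$, and this difference vanishes unless all of $C_k$ lies after time $a$. The positions with $T_t>a$ have total mass $\|e(a)\|^2$. Hence both $I$ and $J$ are at most $h_i^2\|e(a)\|^2$, and Lemma 2 gives $\|v\|_{\mathbf W_i}\le2h_i\|e(a)\|$.

By orthogonality, $\|v\|\ge\phi_{N+1}\|d_{N+1}\|=T\|e(a+T)\|$. Therefore

$$\sqrt\mu\,T\,\|e(a+T)\|\le\|v\|_{\mathbf W}\le2h_w\|e(a)\| .$$

Take $T=4h_w/\sqrt\mu$.

(b) Now $a$ and $T\ge\delta$ count updates. Put $Y=\sum_{u=a+1}^{a+T}e_u$. Let $t_1<t_2<\cdots$ be the arrivals of worker $i$, let $t_0=0$, and put $\Delta_k=\sum_{t_{k-1}<u\le t_k}e_u$.

The job issued at arrival $t_k$ delivers a nonzero scalar multiple of $\mathbf W_i\sum_{u\le t_k}e_u$. Taking the difference of two consecutive jobs shows that $\mathbf W_i\Delta_k\in V_{t_{k+1}}$. So $\Delta_k$ is $\mathbf W_i$-orthogonal to every $e_u$ with $u\ge t_{k+1}$. In particular, it is $\mathbf W_i$-orthogonal to $\Delta_l$ for $l\ge k+2$, and to $e_{u+2\delta}$ for $u>t_{k-1}$. The second fact gives

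$$\|\Delta_k\|_{\mathbf W_i}^2\le\Big\|\sum_{t_{k-1}<u\le t_k}(e_u-e_{u+2\delta})\Big\|_{\mathbf W_i}^2\le\delta\sum_{t_{k-1}<u\le t_k}\|e_u-e_{u+2\delta}\|_{\mathbf W_i}^2 .$$

Write $Y=Y_i^-+Y_i+Y_i^+$. Here $Y_i$ is the sum of those $\Delta_k$ whose index range lies in $(a,a+T]$, and $Y_i^\mp$ are the two end pieces. Separating odd and even $k$ gives $\|Y_i\|_{\mathbf W_i}^2\le2\sum_k\|\Delta_k\|_{\mathbf W_i}^2$. By Lemma 1,

$$\sum_iw_i\|Y_i\|_{\mathbf W_i}^2\le2\delta L\sum_{u=a+1}^{a+T}\big(\|e_u\|^2-\|e_{u+2\delta}\|^2\big)\le4\delta^2L\|e_a\|^2 .$$

The piece $Y_i^-$ uses only indices in $(a,a+\delta]$, so

$$\sum_iw_i\|Y_i^-\|_{\mathbf W_i}^2\le\delta\sum_{u=a+1}^{a+\delta}\|e_u\|_{\mathbf W}^2\le\delta^2L\|e_a\|^2 .$$

The same bound holds for $Y_i^+$. Minkowski's inequality and Lemma 1 now give

$$\sqrt\mu\,T\|e_{a+T}\|\le\|Y\|_{\mathbf W}\le4\delta\sqrt L\,\|e_a\| .$$

Take $T=\lceil8\delta\sqrt{L/\mu}\rceil$. ∎

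**Proof of Theorem 2.** Call the job issued with $x_s$ *job $s$*; for $s=0$ take the job of worker 1. Its projection $\mathbf Z_s$ is independent of everything that happened before it was issued. In case (i) we condition on the schedule.

*Windows, blocks and phases.* Put $a_k=2qk$. *Window* $k$ consists of the indices $a_k\le s<a_{k+1}$. It contains a deterministic set $B_k$ of $q$ *selected* jobs that return by arrival $a_{k+1}$.

- In case (i), fewer than $\tau$ jobs of the window are still outstanding after that arrival, so we select the first $q$ to return.
- In case (ii), we select the first $q$ to be issued.

Group the windows into *blocks* of $2r$ indices, so that each block has $r$ selected jobs.

- For part (a), take $r=q$ and $y_s=e_s$.
- For part (b), take $r=\ell/2$, and let $y_s$ be the sum of the errors from the start of the block containing $s$ up to $e_s$.

In both cases, job $s$ delivers $\mathbf Z_se_s$ and, up to a known scalar, $\mathbf Z_sy_s$.

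Group the blocks into *phases* of $K$ blocks. For a phase, put $Y=\frac1r\sum_sy_s$, where the sum is over its selected jobs. This is a combination of errors, and we let $\Omega$ be the sum of its coefficients. In part (a), $\Omega=K$. In part (b), $\Omega\ge Kr/2$, because the $r$ selected sums of a block have distinct lengths.

We use only the monotonicity of $\|e_t\|$ and the following consequences of Lemma 1.

- (O1) For $a_k\le t\le a_{k+1}$, $\;e_t\perp e_t-e_{a_k}$.
- (O2) For $t$ in window $k+1$, $e_t$ is orthogonal to $\sum_{s\in B_k}\mathbf Z_se_s$ and to $\sum_{s\in B_k}\mathbf Z_sy_s$.
- (O3) Each $e_t$ is orthogonal to the sum of $\mathbf Z_sy_s$ over the selected jobs of the earlier blocks of its phase.
- (O4) The error $e_{\rm end}$ after the last arrival of a phase is orthogonal to $Y-\Omega e_{\rm end}$.

If $y\in{\rm Im}(\mathbf A^\top)$ is determined when job $s$ is issued, then $(\mathbf Z_s-\mathbf W)y$ has conditional mean zero, and

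$$\mathbb E\|(\mathbf Z_s-\mathbf W)y\|^2\le\mathbb E\|y\|_{\mathbf W}^2,\qquad\mathbb E\|(\mathbf Z_s-\mathbf W)y\|_{\mathbf W^\dagger}^2\le\nu\,\mathbb E\|y\|_{\mathbf W}^2.\tag{3}$$

Such terms for different $s$ are martingale differences, so their second moments add.

*Step 1: one window.* Put $\pi_k=\|e_{a_k}\|^2-\|e_{a_{k+1}}\|^2$ and $p_k=\mathbb E\pi_k$. By (O1), $\|e_t-e_{a_k}\|^2\le\pi_k$ for $a_k\le t\le a_{k+1}$. So any two such errors are within $2\sqrt{\pi_k}$ of each other.

Put $\xi=\frac1q\sum_{s\in B_k}(\mathbf Z_s-\mathbf W)e_s$ and $\Sigma_k=\frac1q\sum_{s\in B_k}\mathbb E\|e_s\|_{\mathbf W}^2$. By (O2) and $\mathbb E\langle\xi,e_{a_k}\rangle=0$,

$$\Sigma_k=\frac1q\sum_{s\in B_k}\mathbb E\langle\mathbf We_s,e_s-e_{a_{k+1}}\rangle+\mathbb E\langle\xi,e_{a_k}-e_{a_{k+1}}\rangle\le2\sqrt{\Sigma_kLp_k}+\sqrt{\Sigma_kp_k/q}.$$

Thus $\sqrt{\Sigma_k}\le(2\sqrt L+q^{-1/2})\sqrt{p_k}$. For $s,t$ in window $k$ we have $\|e_t\|_{\mathbf W}\le\|e_s\|_{\mathbf W}+2\sqrt{L\pi_k}$. Hence, for every $t$ in the window,

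$$\mathbb E\|e_t\|_{\mathbf W}^2\le\gamma^2p_k,\qquad\gamma=4\sqrt L+q^{-1/2}.\tag{4}$$

*Step 2: one block.* Let $P_{\rm bl}$ be the sum of $p_k$ over a block. We claim that for every $s$ in the block,

$$\mathbb E\|y_s\|_{\mathbf W}^2\le\alpha^2P_{\rm bl},\tag{5}$$

where $\alpha=\gamma$ in part (a) and $\alpha=6(q\gamma+\sqrt\ell)$ in part (b). In part (a) this is (4).

For part (b), let $F$ be the maximum of the left-hand side of (5) over the block. Put

$$v_k=\frac1q\sum_{s\in B_k}y_s,\qquad\zeta_k=\frac1q\sum_{s\in B_k}(\mathbf Z_s-\mathbf W)y_s .$$

Then $\mathbb E\|\zeta_k\|^2\le F/q$. In the first window of the block, read $v_{k-1}$, $\zeta_{k-1}$ and $p_{k-1}$ as zero. For $t$ in window $k$, (O2) gives

$$\|y_t\|_{\mathbf W}^2-\|y_t-e_t\|_{\mathbf W}^2\le2\langle\mathbf Wy_t,e_t\rangle=2\langle\mathbf W(y_t-v_{k-1}),e_t\rangle-2\langle\zeta_{k-1},e_t\rangle .$$

The vector $y_t-v_{k-1}$ combines at most $4q$ errors from windows $k-1$ and $k$, with coefficients in $[0,1]$. So by (4),

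$$\mathbb E\langle\mathbf W(y_t-v_{k-1}),e_t\rangle\le4q\gamma^2(p_{k-1}+p_k).$$

For the other term,

$$-\mathbb E\langle\zeta_{k-1},e_t\rangle=\mathbb E\langle\zeta_{k-1},e_{a_{k-1}}-e_t\rangle\le\sqrt{F/q}\,\sqrt{2(p_{k-1}+p_k)} .$$

The differences $\|y_t\|_{\mathbf W}^2-\|y_t-e_t\|_{\mathbf W}^2$ telescope from the start of the block. There are $\ell/(2q)$ windows of $2q$ indices each. Summing over $t$ and using Cauchy–Schwarz gives

$$F\le32q^2\gamma^2P_{\rm bl}+\sqrt{32\,\ell FP_{\rm bl}} .$$

Hence $\sqrt F\le\sqrt{32}\,(q\gamma+\sqrt\ell)\sqrt{P_{\rm bl}}$, which proves (5).

*Step 3: one phase.* For block $j$ of the phase, let $\bar y_j$ and $\xi_j$ be the means of $y_s$ and $(\mathbf Z_s-\mathbf W)y_s$ over its selected jobs. Then $Y=\sum_j\bar y_j$.

Let $P$ be the expected decrease of the squared error during the phase. Put $\Sigma=\frac1r\sum_s\mathbb E\|y_s\|_{\mathbf W}^2$, summed over the selected jobs of the phase, and $\sigma=\sqrt{\nu/r}$. By (5), convexity and (3),

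$$\Sigma\le\alpha^2P,\qquad\sum_j\mathbb E\|\bar y_j\|_{\mathbf W}^2\le\Sigma,\qquad\mathbb E\Big\|\sum_j\xi_j\Big\|_{\mathbf W^\dagger}^2=\sum_j\mathbb E\|\xi_j\|_{\mathbf W^\dagger}^2\le\sigma^2\Sigma .$$

By (O3), $\sum_{j<k}\langle\mathbf W\bar y_j+\xi_j,\bar y_k\rangle=0$. Therefore

$$\|Y\|_{\mathbf W}^2=\sum_j\|\bar y_j\|_{\mathbf W}^2-2\Big\langle\sum_j\xi_j,Y\Big\rangle+2\sum_j\langle\xi_j,\bar y_j\rangle+2\sum_{j>k}\langle\xi_j,\bar y_k\rangle .$$

The last sum has mean zero. Put $X^2=\mathbb E\|Y\|_{\mathbf W}^2$. Cauchy–Schwarz in the dual norms $\|\cdot\|_{\mathbf W^\dagger}$ and $\|\cdot\|_{\mathbf W}$ gives

$$X^2\le\Sigma+2\sigma\sqrt\Sigma\,X+2\sigma\Sigma,$$

and so $X\le(1+2\sigma)\sqrt\Sigma$. By (O4), $\|Y\|\ge\Omega\|e_{\rm end}\|$. Thus

$$\mu\,\Omega^2\,\mathbb E\|e_{\rm end}\|^2\le(1+2\sigma)^2\alpha^2P .$$

If $\Omega\ge(1+2\sigma)\alpha/\sqrt\mu$, then $\mathbb E\|e_{\rm end}\|^2\le P$. This says that the phase at least halves the expected squared error.

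*Step 4: the length of a phase.* In part (a), take $K=\lceil(1+2\sqrt{\nu/q})\gamma/\sqrt\mu\rceil$. Since $\gamma\ge\sqrt\mu$, the length $2qK$ is $O(\sqrt{(q+\nu)(1+qL)/\mu})$.

In part (b) we have $\sigma\le\sqrt2$, so a length $K\ell\le\ell+C(q\gamma+\sqrt\ell)/\sqrt\mu$ suffices. Here $\ell\le2q+2\nu$. By (2), we also have $2q\le q^2L+1/L\le q^2L+\nu$ and $\nu\le\sqrt{\nu/\mu}$. The length is therefore $O(\sqrt{\nu/\mu}+q\sqrt\kappa)$. Monotonicity covers the indices between the ends of phases.

*The claim in Remark 2.* Let the master take $x_t$ to be the point of $x_{t-1}+V_t'$ nearest to $x_\star$, where $V_t'$ is spanned by:

- the vector $x_{t-1}-x_{a_k}$, where $a_k<t\le a_{k+1}$;
- the three sums that occur in (O2) and (O3) at index $t$;
- at the end of a phase, the vector $Y-\Omega e_{t-1}$, which is a combination of differences of iterates.

These vectors can be maintained with a constant number of running sums, provided that each worker returns its input along with its answer. Each vector is a combination of gradients, so its inner product with $x_\star$ can be carried along by (1). The error is monotone, $e_t\perp V_t'$, and $x_t-x_{t-1}\in V_t'$. Hence (O1)–(O4) hold, and the proof applies unchanged. ∎

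**Proof of Lemma 3.** Let $I_k$ be the contribution of $C_k$ to $I$. Then $\|\mathbf\Pi_1z\|^2=I_1+M_1\psi_1^2$ and $\|\mathbf\Pi_{R+1}z\|^2=I_R$. For $2\le k\le R$,

$$\|\mathbf\Pi_kz\|^2=\min_\alpha\sum_{j\in G_k}m_j(\phi_j-\alpha)^2=I_{k-1}+I_k+\frac{M_{k-1}M_k}{M_{k-1}+M_k}(\psi_k-\psi_{k-1})^2,$$

with $0/0=0$. The fraction is at least $\frac12\min\{M_{k-1},M_k\}$. Adding these identities and halving proves the first claim.

If $M_{k+1}\le\rho M_k$, then $J=\sum_kM_k(\psi_k-\psi_{k-1})^2$. Put $\Psi=\sum_kM_k\psi_k^2$. The triangle inequality gives $\sqrt\Psi\le\sqrt J+\sqrt{\rho\Psi}$, so $J\ge(1-\sqrt\rho)^2\Psi$. The second claim follows because $\|z\|^2=I+\Psi$. ∎

**Proof of Lemma 4.** Let there be $n_0$ positions and at most $\bar N$ points and outputs. Take $D>\bar Nn_0$, a fixed unit vector $u\in\mathbb R^D$, and independent uniformly random orthogonal $D\times D$ matrices $\mathbf Q_j$. Put $\mathbf Q={\rm diag}(\mathbf Q_j)$. The system has matrices $\mathbf Q(\mathbf W_i'\otimes\mathbf I)\mathbf Q^\top$ and solution $x_\star=(\sqrt{m_j}\,\mathbf Q_ju)_j$. We condition on the internal randomness of the method.

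We disclose information about $\mathbf Q$ while maintaining a subspace $\Lambda\subset\mathbb R^D$, initially $\{0\}$.

- When position $j$ is released, disclose $\mathbf Q_j$.
- When the method submits a point or an output $x=(x^{(j)})_j$, go through the unreleased positions in order. If $\mathbf Q_j^\top x^{(j)}\notin\Lambda$, add this vector to $\Lambda$. Then disclose the new $\Lambda$ and the restrictions of all the matrices $\mathbf Q_{j'}$ to it.

*The answers are determined by the disclosed information.* The contribution of a group $G$ to an answer depends only on the vectors $\mathbf Q_j\mathbf Q_{j'}^\top x^{(j')}$ with $j,j'\in G$. For $G=G_1$ it also depends on $\mathbf Q_ju$, $j\in G_1$. No other part of $x_\star$ enters, because $\mathbf\Pi_kz_\star=0$ for $k\ge2$.

If $G$ is released when the job returns, all these vectors are known. Otherwise no position of $G$ was released when the job started. In that case each $\mathbf Q_{j'}^\top x^{(j')}$ lies in $\Lambda$, and the vectors are again known. By induction, every action of the method is a function of the disclosed information.

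*The subspace $\Lambda$ nearly misses $u$.* We claim that, given the disclosed information, the unreleased $\mathbf Q_j$ are independent, and each is uniform among the orthogonal matrices with its disclosed restriction to $\Lambda$.

This holds initially, and a release preserves it. Consider an enlargement of $\Lambda$. The normalized component $v$ of $x^{(j)}$ orthogonal to $\mathbf Q_j\Lambda$ is known. So the new direction $\lambda=\mathbf Q_j^\top v$ is uniform on the unit sphere of $\Lambda^\perp$. A uniformly random isometry, conditioned on the image or the preimage of a given vector, remains uniform on the orthogonal complement. Applying this first to $\mathbf Q_j$, and then to the other matrices at $\lambda$, proves the claim.

Each new direction has $\mathbb E\langle\lambda,u\rangle^2\le1/(D-\bar Nn_0)$, and there are at most $\bar Nn_0$ of them. For large $D$, the final subspace therefore satisfies $\mathbb E\,{\rm dist}(u,\Lambda)^2\ge1-\eta$. Finally, if $j$ is unreleased when $\hat x$ is output, then $\mathbf Q_j^\top\hat x^{(j)}\in\Lambda$, and so

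$$\|\hat x^{(j)}-\sqrt{m_j}\,\mathbf Q_ju\|^2\ge m_j\,{\rm dist}(u,\Lambda)^2 .$$

Summing over these positions proves the lemma. ∎

**Proof of Theorem 3.** Take the positions, masses $m_t=\|d_t\|^2$ and cells defined by the run of ACG. Delete the positions of zero mass, which changes neither $I$ nor $J$. The total mass is $\|e_0\|^2$.

Given $z$ with $z_t=\sqrt{m_t}\,\phi_t$, put $v=\sum_t\phi_td_t$. Then $v\in{\rm Im}(\mathbf A^\top)$ and $\|v\|=\|z\|$. Let $\psi$ consist of the cell means for worker $i$. Lemma 2, Cauchy–Schwarz and Lemma 3 give

$$\|v\|_{\mathbf W_i}^2\le(\sqrt I+\sqrt J)^2\le5\,(I+J/4)\le5\,\|z\|_{\mathbf W_i'}^2 .$$

Hence $\sum_iw_i\mathbf W_i'\succeq\frac15\mu(w)\mathbf I$ for every $w$. Tensoring with the identity and rotating preserve this inequality.

Release position $t$ at arrival $t$, and never release position $N+1$. The $k$-th job of worker $i$ starts at arrival $t_{k-1}$ and returns at arrival $t_k$. The groups $G_1,\dots,G_k$ lie in $[1,t_k]$, so they are released when the job returns. The later groups lie beyond $t_{k-1}$, so none of their positions is released when it starts.

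Lemma 4 therefore applies. After $t$ arrivals the unreleased mass is $\sum_{u>t}m_u=\|e_t\|^2$, which proves claims 1 and 2. Letting $\eta\to0$ and taking the supremum over the original systems gives $\mathcal E_{\rm ACG}(\mu)\le\mathcal E_\star(\mu/5)$. The other inequality holds because ACG is itself a method. ∎

**Proof of Theorem 4.** (a) Put $H=h_w/(16\sqrt\mu)$. The hypothesis gives $h_i\le4H$ for all $i$. Cut the interval $(0,T+H]$ at $T$ and at all multiples of each $h_i/2$. Each resulting piece is a position. Its mass is the integral of $e^{-s/H}$ over it, and its release time is its right endpoint.

The cells of worker $i$ are the intervals between consecutive multiples of $h_i/2$. They satisfy $M_{k+1}\le e^{-h_i/(2H)}M_k$. By Lemma 3 and the inequality $1-e^{-s}\ge s/2$ on $[0,1]$,

$$\mathbf W_i'\succeq\frac{h_i^2}{256H^2}\,\mathbf I,\qquad\text{and so}\qquad\sum_iw_i\mathbf W_i'\succeq\mu\mathbf I .$$

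A group of worker $i$ has length at most $h_i$. So if one of its positions is released when a job starts, all of them are released when the job returns. The group $G_1$ is released by time $h_i/2$. Hence Lemma 4 applies.

At time $T$, the unreleased fraction of the mass is at least $(1-e^{-1})e^{-T/H}$. Take $\eta$ small, and choose a realization of the random system whose error is at least the average.

(b) Let $p\in\{1/\nu,\,L/2\}$, and define $\rho$ by $\sqrt\rho=1-\sqrt{2\mu/p}$. Since $p\ge8\mu$, we have $\rho\ge\exp(-4\sqrt{2\mu/p})$. Take masses $m_j=\rho^j$ and singleton cells for all workers. Use enough positions that the fraction of the mass beyond position $k$ is at least $0.9\rho^k$ for all $k\le\tau T$.

Let $\mathcal D$ choose the odd projection and the even projection with probability $p$ each, and $\mathbf S=0$ otherwise. Then $\mathbf W=2p\mathbf W'$. By Lemma 3 its eigenvalues lie in $[\mu,L]$, and by Section 2 its parameter $\nu$ is at most $1/p$. So the system belongs to the stated class.

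For $p=L/2$, release position $j$ at time $j$. Lemma 4 applies, and it gives a relative error of at least $\frac12\rho^T\ge\frac12\exp(-8T\sqrt{\mu/L})$.

For $p=1/\nu$, measure time in Lemma 4 by the number of arrivals. Job durations do not depend on the sketches, so we may draw the sketches in order of arrival and condition on them. Jobs with $\mathbf S=0$ return no information and can be ignored. Release the next position at each arrival of a nonzero sketch. The hypothesis of Lemma 4 then holds.

At most $\tau T$ arrivals occur by time $T$, and on average they release at most $2p\tau T$ positions. By Jensen's inequality, the relative error is at least

$$\tfrac12\rho^{2p\tau T}\ge\tfrac12\exp\big(-12\tau T\sqrt{\mu/\nu}\big).$$

The better of the two choices of $p$ proves the claim. ∎

## References

[1] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra Appl.*, 1969.

[2] A. N. Sahu, A. Dutta, A. Tiwari and P. Richtárik. On the convergence analysis of asynchronous SGD for solving consistent linear systems. arXiv:2004.02163, 2020.

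[3] P. Richtárik and M. Takáč. Stochastic reformulations of linear systems: algorithms and convergence theory. *SIAM J. Matrix Anal. Appl.*, 2020.

[4] H. Avron, A. Druinsky and A. Gupta. Revisiting asynchronous linear solvers: provable convergence rate through randomization. *J. ACM*, 2015.

[5] E. Carson and Y. Ma. Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: a unified convergence-rate analysis. arXiv:2609.15605, 2026.

[6] K. Mishchenko, F. Iutzeler, J. Malick and M.-R. Amini. A delay-tolerant proximal-gradient algorithm for distributed learning. *ICML*, 2018.

[7] R. Hannah, F. Feng and W. Yin. A2BCD: asynchronous acceleration with optimal complexity. *ICLR*, 2019.

[8] E. Chow, A. Frommer and D. B. Szyld. Asynchronous Richardson iterations: theory and practice. *Numer. Algorithms*, 2021.

[9] E. Coleman and M. Sosonkina. Fault tolerance of accelerated asynchronous fixed-point iterations on flexible computing infrastructure. arXiv:2605.28426, 2026.

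[10] B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

[11] A. Tyurin and P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.

[12] G. Begunov and A. Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802, 2026.

[13] S. Ilandarideva, A. Juditsky, G. Lan and T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497, 2023.

[14] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *J. Mach. Learn. Res.*, 2018.

[15] J. Zhang and P. Jaillet. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387, 2025.

[16] E. J. Craig. The N-step iteration procedures. *J. Math. and Phys.*, 1955.

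[17] R. Bridson and C. Greif. A multipreconditioned conjugate gradient algorithm. *SIAM J. Matrix Anal. Appl.*, 2006.

[18] J. Rieger. Generalized Gearhart–Koshy acceleration for the Kaczmarz method. *Math. Comp.*, 2023.

[19] Y. Sun, D. Han and J. Xie. Connecting randomized iterative methods with Krylov subspaces. Preprint, 2025.

[20] P. L. Combettes and J. Eckstein. Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions. *Math. Program.*, 2018.

[21] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[22] Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 2020.

[23] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 2015.

[24] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

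[25] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

[26] A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity*, 1992.

[27] S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan and B. Recht. Breaking locality accelerates block Gauss–Seidel. *ICML*, 2017.

[28] R. M. Gower, F. Hanzely, P. Richtárik and S. U. Stich. Accelerated stochastic matrix inversion: general theory and speeding up BFGS rules for faster second-order optimization. *NeurIPS*, 2018.

## Appendix B: Notation Glossary

| Symbol | Meaning |
|---|---|
| $x_\star$, $e_t$, $d_t$ | solution nearest to $x_0$; error after $t$ arrivals; increment $e_{t-1}-e_t$ |
| $\mathbf Z$, $\mathbf W$, $\mathbf W_i$ | projection of a sketch; its mean under $\mathcal D$; its mean under $\mathcal D_i$ |
| $\mu$, $L$, $\kappa$ | extreme eigenvalues on ${\rm Im}(\mathbf A^\top)$ and their ratio |
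| $\nu$ | least number with $\mathbb E[\mathbf Z\mathbf W^\dagger\mathbf Z]\preceq\nu\mathbf W$ |
| $\tau$, $\delta$, $c\tau$ | number of workers; bound on the delays; arrivals per unit of time |
| $h_i$, $h_w$, $h_{\rm rms}$ | job time of worker $i$; $(\sum_iw_ih_i^2)^{1/2}$; its value for uniform $w$ |
| $V_t$, $\mathcal P$ | span of the received gradients; set of averaging periods |
| $m_j$, $C_k$, $M_k$, $G_k$ | masses; cells; cell masses; groups |
| $I$, $J$ | variation inside cells and jumps between cells (Definition 1) |
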